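# Learning of Finite Unions of Term Trees over Finite Alphabets: Superset Queries Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A term tree is an ordered tree pattern whose variables may occur at internal positions. Finite unions of linear term trees are known to be learnable in polynomial time from *Equivalence* and *Restricted Subset* queries when there are infinitely many edge labels. We determine what happens over every finite alphabet. First, we give a deterministic polynomial time algorithm that identifies any finite union of term trees, even with repeated variables, from *Equivalence* and *Restricted Superset* queries, and outputs a smallest representation. Second, we prove that Angluin's other five query types together do not suffice. Already for unions of two linear term trees of total size $s$, the queries and output must have total size $2^{\Omega(s/\log^2 s)}$. This bound is unconditional, and its exponent is optimal up to the factor $\log^2 s$.

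***key words:*** *exact learning, finite alphabet, union of tree pattern languages, superset query, lower bound*

## 1. Introduction

Documents with nested markup are naturally modeled as rooted ordered trees with labeled edges. A *term tree* describes a family of such trees. Some of its edges are variables, and its language consists of the trees obtained by substituting trees for them. It is *linear* if no variable label is repeated. Data from several sources lead to finite unions of these languages. We write $\mu OTF_\Lambda$ for the class of finite sets of linear term trees with edge labels in $\Lambda$, and $OTF_\Lambda$ for the class in which repetition is allowed.

Matsumoto, Shoudai, Uchida, Miyahara and Suzuki [12] proved that $\mu OTF_\Lambda$ is exactly learnable in polynomial time from *Equivalence* and *Restricted Subset* queries, provided that $\Lambda$ is infinite. Their proof rests on *compactness*: a term tree whose language is covered by a union is an instance of one member of the union. They observed that compactness fails over every finite alphabet, and they left further positive and negative results on $\mu OTF_\Lambda$ as future work. Documents over a fixed vocabulary of tags, and unlabeled trees, are thus outside the scope of their theorem. The question is whether the infinite alphabet is only a convenience of the proof, and, if it is more, which queries can replace it.

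We answer both questions for every finite nonempty $\Lambda$.

1. Both $\mu OTF_\Lambda$ and $OTF_\Lambda$ are learnable in deterministic polynomial time from *Equivalence* and *Restricted Superset* queries, with no bound on the number of term trees (Theorem 1).
2. With *Equivalence*, *Membership*, *Subset*, *Disjointness* and *Exhaustiveness* queries over $\mu OTF_\Lambda$, a union of **two** linear term trees of total size $s$ requires queries and output of total size $2^{\Omega(s/\log^2 s)}$. This holds for randomized learners of unlimited computing power, and for alphabets of up to $cs/\log s$ labels, where $c>0$ is a constant (Theorem 2).

So, among Angluin's other queries with yes/no answers, *Restricted Superset* is the only one that complements *Equivalence* (Corollary 1). We also show that, under standard cryptographic assumptions, no change of hypothesis class makes unions of two linear term trees learnable from *Equivalence* and *Membership* queries (Theorem 3).

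Our algorithm has three ingredients. First, polynomially many patterns with internal variables cover all trees with more than $n^{14}$ edges and no tree with at most $n$ edges. This confines superset queries to a finite domain. Second, on that domain, either a short superset query splits the remaining candidates, or their majority vote is itself a short union. Third, the superset oracle can be made to perform the computation that finds the next query. The resulting polynomial has high degree, and we make no claim of practicality.

As for earlier work, a single linear term tree is learnable from queries whenever $|\Lambda|\ge2$ [11]. For infinite $\Lambda$, the class $OTF_\Lambda$ is learnable from *Superset* and *Restricted Equivalence* queries [13]. Query algorithms for unions of other tree and graph patterns appear in [1], [5], [6], [17]. For DNF formulas, Bshouty et al. [7] use subset and superset queries in place of an NP oracle and obtain a randomized learner with depth-three hypotheses. We take from them the ideas of sampling the candidates and of computing with the oracle. Köbler and Lindner [10] learn DNF formulas with DNF hypotheses from subset and superset queries and an additional $\Sigma_3^p$ oracle. Our Lemma 2 is a size-efficient adaptation of a sliding construction of Miklau and Suciu [15] for XPath containment. Our adversary follows the method of approximate fingerprints [3] and certificates [9].

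Section 2 gives definitions and basic constructions. Section 3 presents the algorithm, Sect. 4 the hardness results, and Sect. 5 the remaining questions.

## 2. Preliminaries

Throughout, $\Lambda$ is a finite set of $q\ge1$ edge labels, and $a\in\Lambda$ is fixed. Logarithms are binary.

### 2.1 Term Trees and Term Tree Languages

**Definition 1:** A *term tree* is a rooted ordered tree in which each edge carries either a label from $\Lambda$ or a variable label. Edges of the second kind are *variables*. A term tree is *linear* if its variables have distinct labels. It is *ground*, or simply a *tree*, if it has no variables. Its size $|t|$ is its number of vertices. For a finite set $H$ of term trees, $N(H)=\sum_{t\in H}|t|$.

We write $\varepsilon$ for the one-vertex tree. We write $b_1(t_1)\cdots b_k(t_k)$ for the term tree whose root has edges labeled $b_1,\dots,b_k$ leading to the roots of $t_1,\dots,t_k$. An edge together with everything below it is a *branch*. The branches at the root are the *top branches*.

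**Definition 2:** A *substitution* assigns to each variable label $x$ a tree $g_x\ne\varepsilon$ with a distinguished leaf. It replaces each edge labeled $x$ by a copy of $g_x$, identifying the root with the upper end of the edge and the distinguished leaf with the lower end. The top branches of the copy take the place of the edge in the sibling order. The language $L(t)$ is the set of trees obtained from $t$ in this way, and these trees *match* $t$. We put $L(H)=\bigcup_{t\in H}L(t)$.

These are the languages of [12]. We use the abbreviations
$$\langle t\rangle=a(t),\qquad \bullet=a(\varepsilon),\qquad [t]=x(t),\qquad *=[\varepsilon],\qquad \omega=\langle *\rangle,$$
where $x$ is a fresh variable label. Variables are renamed apart whenever a term tree is copied into an expression. For linear term trees,
$$L(tt')=L(t)L(t'),\qquad L(b(t))=\{b(g): g\in L(t)\}\quad(b\in\Lambda),$$
$$L([t])=\{g:\ g\text{ has a branch }b(g')\text{ with }g'\in L(t)\}.\tag{1}$$
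In particular, every tree other than $\varepsilon$ matches the *star* $*$.

The symbol $\diamond$ denotes an optional star. An expression containing it stands for all term trees obtained by replacing each $\diamond$ independently by $*$ or $\varepsilon$. Let $\Phi$ consist of $\diamond\, b(\diamond)\,\diamond$ and $[\diamond\, b(\diamond)\,\diamond]$ for all $b\in\Lambda-\{a\}$. Then $N(\Phi)=O(q)$, and $L(\Phi)$ is the set of trees that use a label other than $a$.

A *cylinder* is a linear term tree other than $\varepsilon$ in which every variable is a star and is last among its siblings. A tree matching a cylinder determines the tree that fills each star. To *expand* a star is to replace it by one of
$$b(\varepsilon),\qquad b(*),\qquad b(\varepsilon)\,*,\qquad b(*)\,*\qquad(b\in\Lambda).$$
The languages of the $4q$ resulting cylinders partition the language of the original one.

**Lemma 1:**

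(a) If $c$ is a cylinder or $\varepsilon$, one can construct in polynomial time a set $\mathrm{Comp}(c)\in\mu OTF_\Lambda$ of total size $O(q|c|^2)$ whose language is the complement of $L(c)$.

(b) For each finite set $Z$ of trees over $\{a\}$ there is a finite set $J(Z)$ of linear term trees, independent of $\Lambda$, whose language misses $Z$ and contains every other tree over $\{a\}$.

*Proof.* (a) Put $\mathrm{Comp}(\varepsilon)=\{*\}$. A cylinder $c$ arises from $*$ by one expansion for each non-variable edge. Take $\varepsilon$ and the $4q-1$ alternatives discarded at each step. Each has size at most $|c|+2$.

(b) Start from $*$ and expand, using only the label $a$, any cylinder that has a star and is matched by a member of $Z$. Each step adds a non-variable edge, so the process ends. From the final cylinders and $\varepsilon$, remove the members of $Z$. $\square$

A *context* $C$ is a term tree with a marked leaf $\Box$. We obtain $C\circ t$ by identifying this leaf with the root of $t$. The next lemma folds a whole union into one term tree.

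**Lemma 2:** From a set $E$ of $k\ge1$ linear term trees one can construct in polynomial time a linear term tree $R$ and a ground context $C$, both of size $O(N(E)\log 2k)$, such that for every tree $g$,
$$C\circ g\in L(R)\iff g\in L(E).$$

*Proof.* List the members of $E$, each once or twice, so that the list has length $2^d$. Level $0$ consists of the term trees $*\langle p\rangle *$ for $p$ in the list. To form level $i+1$, pair up the members of level $i$ and replace each pair $r,r'$ by $*\langle r\rangle\langle r'\rangle *$. Let $R$ be the single member of level $d$. Each level has total size $O(N(E))$.

Let $U_i$ be the concatenation of all members of level $i$, with each variable turned into an edge labeled $a$. Every member of level $i$ begins and ends with a star, so $U_i$ matches all of them. Define
$$C_0=\bullet\langle\Box\rangle\bullet,\qquad C_{i+1}=\bullet\langle U_i\rangle\langle C_i\rangle\langle U_i\rangle\bullet,\qquad C=C_d .$$
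Clearly $C_0\circ g$ matches $*\langle p\rangle*$ if and only if $g$ matches $p$.

In a match of $C_{i+1}\circ g$ with $*\langle r\rangle\langle r'\rangle*$, the branches $\langle r\rangle,\langle r'\rangle$ occupy positions $2,3$ or positions $3,4$ among the five top branches. Hence a match exists if and only if $C_i\circ g$ matches $r'$ or $r$. The lemma follows by induction. $\square$

### 2.2 Learning Model

We use Angluin's model [2]. Let $\mathcal K$ be $\mu OTF_\Lambda$ or $OTF_\Lambda$, let $\mathcal T_*\in\mathcal K$ be the target, and put $L_*=L(\mathcal T_*)$. A *Membership* query asks whether a given tree is in $L_*$. The other queries present a set $H\in\mathcal K$ and ask the following.

1. **Equivalence:** Is $L(H)=L_*$?
2. **Subset:** Is $L(H)\subseteq L_*$?
3. **Superset:** Is $L(H)\supseteq L_*$?
4. **Disjointness:** Is $L(H)\cap L_*=\emptyset$?
5. **Exhaustiveness:** Does $L(H)\cup L_*$ contain every tree?

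A negative answer comes with a witnessing tree, called a *counterexample*. The *Restricted* versions return only yes or no. A learner *identifies* the target if it outputs $H\in\mathcal K$ with $L(H)=L_*$. It runs in *polynomial time* if, at every moment, the time spent is polynomial in $s=N(\mathcal T_*)$ and the size $\ell$ of the largest counterexample received so far.

Over a finite alphabet these queries can express hard computations. The proof below uses the description of invalid computations due to Meyer and Stockmeyer [14]. Neven and Schwentick [16] prove a related hardness result for XPath.

**Lemma 3:** Let $\Pi$ be a language in PSPACE. From a string $z$ one can construct, in time polynomial in $|z|$ and $q$, a set $S_z\in\mu OTF_\Lambda$ such that $z\in\Pi$ if and only if some tree $g\neq\varepsilon$ lies outside $L(S_z)$.

*Proof.* Take a deterministic one-tape polynomial space machine for $\Pi$ that repeats its configuration after halting. Write its successive configurations on input $z$ as an infinite word $u_1u_2\cdots$ over a fixed alphabet $\{1,\dots,r\}$. Each configuration has the same polynomial length $W\ge3$, begins with a separator, and has the state attached to the scanned symbol. There is a fixed function $\varphi$ with $u_{i+W}=\varphi(u_{i-1},u_i,u_{i+1})$ for all $i\ge2$.

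Encode a symbol $j$ by $\hat j=\langle\bullet^j\rangle$. Let $S_z$ consist of:

1. the members of $\Phi$, and $\diamond\langle p\rangle\diamond$ for $p\in J(\{\bullet,\bullet^2,\dots,\bullet^r\})$;
2. $\omega^{i-1}\,\hat j\,\diamond$ for $1\le i\le W+1$ and $j\ne u_i$;
3. $\diamond\,\hat j_1\hat j_2\hat j_3\,\omega^{W-2}\,\hat j\,\diamond$ for $j\ne\varphi(j_1,j_2,j_3)$;
4. $\diamond\,\hat j$ for each $j$ that does not carry the accepting state.

A tree $g\neq\varepsilon$ avoids item 1 exactly when it encodes a nonempty word. It also avoids items 2 and 3 exactly when this word is a prefix of $u_1u_2\cdots$. Some such prefix avoids item 4 exactly when the machine accepts. $\square$

For infinite alphabets, inclusion between unions of linear term tree languages is decidable in quadratic time [12, Proposition 2]. In contrast, we have the following.

**Proposition 1:** For every finite $\Lambda$, deciding whether $L(t)\subseteq L(t')$ for two linear term trees is PSPACE-hard.

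*Proof.* Apply Lemma 2 to $S_z$. Then $L(C\circ *)\subseteq L(R)$ if and only if $z\notin\Pi$. $\square$

## 3. Learning Finite Unions of Term Tree Languages over a Finite Alphabet

The algorithm is shown in Fig. 1. The objects $B_n$, $M_n$, $r_n$, NEXT and MIN are defined in the course of this section.

**Theorem 1:** Let $\Lambda$ be finite, and let $\mathcal K$ be $\mu OTF_\Lambda$ or $OTF_\Lambda$. The deterministic algorithm *LEARN_FINITE* identifies every $\mathcal T_*\in\mathcal K$ from *Equivalence* and *Restricted Superset* queries in time polynomial in $s$, $\ell$ and $q$. Its output has the least total size among the members of $\mathcal K$ with language $L_*$.

```
Algorithm LEARN_FINITE
 1  P := ∅;
 2  for n := 1, 2, 4, 8, ... do                       (phase n)
 3    while |P| ≤ n do
 4      if Equiv(P) = yes then output P and halt
 5      else add the counterexample to P;
 6    Rec := the empty list;
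 7    repeat r_n times
 8      compute NEXT(n, Rec) by Lemma 6, using P;
 9      if the result is not (sup, H) or (eq, H) with N(H) ≤ M_n
10        then end the phase;
11      if the result is (sup, H) then
12        ask rSup(H ∪ B_n); append H and the answer to Rec
13      else if Equiv(H) returns a counterexample g then
14        if g has more than n edges then end the phase
15        else append H and g to Rec
16      else
17        compute H' := MIN(n, H) by Lemma 6, using P;
18        if H' is a hypothesis with N(H') ≤ n and Equiv(H') = yes
19          then output H' and halt
20          else end the phase
```

**Fig. 1** The learning algorithm. Equiv and rSup denote *Equivalence* and *Restricted Superset* queries.

A negative answer to a superset query may be caused by trees far too large for the learner to examine. We therefore begin by covering all very large trees without covering any small one. The counting argument is in the style of Pajor's proof of the Sauer–Shelah lemma.

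**Lemma 4:** For $n\ge1$ one can construct, in time polynomial in $n$, a set $B_n\in\mu OTF_\Lambda$ of total size $O(n^4)$ such that $L(B_n)$ contains every tree with more than $n^{14}$ edges and no tree with at most $n$ edges.

*Proof.* For a linear term tree $p$ of the form $[t]$, put $\lambda_1(p)=\rho_1(p)=p$. For $k\ge2$, put
$$\sigma_k(p)=[p^k],\qquad \lambda_k(p)=[p\,\lambda_{k-1}(p)],\qquad \rho_k(p)=[\rho_{k-1}(p)\,p].$$
A *type* is a finite sequence of symbols $o_k$ with $o\in\{\sigma,\lambda,\rho\}$ and $k\ge2$. Its *weight* is the product of its indices. The empty type defines the term tree $*$, and $p_{\tau o_k}=o_k(p_\tau)$. We count distinct types separately even when they define the same term tree. If $\tau$ has weight $m$, then $p_\tau$ has $m$ leaves and fewer than $2m$ edges.

For real $x\ge1$, at most $x^3$ types have weight at most $x$. This is clear for $x<2$. For $x\geq2$, induction gives the bound $1+3\sum_{k\ge2}(x/k)^3\le1+0.61x^3\le x^3$.

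For a ground branch $g$, let $A(g)$ be the finite set of types $\tau$ with $g\in L(p_\tau)$. By (1), $A(g)$ includes $A(g')$ for every branch $g'$ of $g$. It is closed under deleting the last symbol of a type, and under lowering the last index from $k\ge3$ to $k-1$.

*Claim.* A ground branch $g$ has at most $|A(g)|^4$ leaves.

Write $g=b(g_1\cdots g_d)$, where the $g_i$ are branches. Put $f=|A(g)|$ and $f_i=|A(g_i)|$. We use induction. The cases $d\le1$ are immediate, so let $d\ge2$. It suffices to prove $f^4\ge\sum_i f_i^4$.

Let $k_\tau$ be the number of indices $i$ with $\tau\in A(g_i)$. The set $A(g)$ includes both $\{\tau:k_\tau\ge1\}$ and $\{\tau\sigma_k:2\le k\le k_\tau\}$. The sizes of these two sets add up to $S=\sum_i f_i$. Hence
$$f\ge S/2.\tag{2}$$

Next fix $i<j$, and put $I=A(g_i)\cap A(g_j)$. Call $\tau\in I$ *terminal* if at least one of $g_i,g_j$ fails to match $[p_\tau p_\tau]$. A nonterminal $\tau\in I$ has the two extensions $\tau\lambda_2$ and $\tau\rho_2$ in $I$. So at least half of the members of $I$ are terminal.

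Let $\tau$ be terminal, and suppose that $g_i$ fails to match $[p_\tau p_\tau]$. Take the largest $k\ge1$ such that $g_j$ matches $\lambda_k(p_\tau)$. Then $g$ matches $\lambda_{k+1}(p_\tau)$, and neither $g_i$ nor $g_j$ does. If instead $g_j$ fails, the symmetric argument applies with $\rho$. Thus each terminal type has a one-symbol extension in $A(g)-(A(g_i)\cup A(g_j))$. It follows that $f\ge f_i+f_j-|I|/2$. If $u\ge v$ are the two largest values among $f_1,\dots,f_d$, we obtain
$$f\ge u+v/2.\tag{3}$$

If $S\ge4u$, then (2) gives $f^4\ge S^4/16\ge u^3S\ge\sum_i f_i^4$. Otherwise (3) gives
$$\sum_i f_i^4\le u^4+3uv^3\le u^4+2u^3v+\tfrac32u^2v^2\le(u+v/2)^4\le f^4.$$
This proves the claim.

Let $B_n$ consist of $*^{n+1}$, the path of $n+1$ variables, and all $p_\tau$ whose type has weight in $(n,2n]$. Its total size is $O(n^4)$. Each member has more than $n$ edges, and so does every tree matching it.

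A tree outside $L(B_n)$ has at most $n$ top branches and height at most $n$. Suppose that one of its top branches $g$ has more than $n^{12}$ leaves. Then $|A(g)|>n^3$, so $A(g)$ contains a type of weight greater than $n$. Among these take one of least weight. Lowering its last index, or deleting its last symbol if that index is $2$, decreases the weight by a factor of at most two. Hence its weight is at most $2n$, and the tree lies in $L(B_n)$, a contradiction. The tree therefore has at most $n^{13}$ leaves and at most $n^{14}$ edges. $\square$

Fix $n$, and let $X$ be the complement of $L(B_n)$. Put
$$h=8qn^{14},\qquad \delta=\frac1{2h}.$$
A tree with $k\geq1$ edges is determined by $k$ expansions of the leftmost star, so $|X|\le(4q+1)^{n^{14}}<2^{h/2}$. By Lemma 1, we can fix a bound $M_n=O(qn^{28})$ such that $hn+N(\mathrm{Comp}(c))\le M_n$ whenever $c$ is $\varepsilon$ or a cylinder with at most $n^{14}$ edges.

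Let $\mathcal V\subseteq\mathcal K$ be a finite nonempty family of *candidates*, each of total size at most $n$. For $Y\subseteq X$, let $\psi(Y)$ be the fraction of candidates whose language meets $Y$. The function $\psi$ is subadditive. Let
$$\mathit{Maj}=\{g\in X:\psi(\{g\})>1/2\}.$$
The next lemma says that a useful short query always exists.

**Lemma 5:** At least one of the following holds.

(i) Some $H\in\mathcal K$ with $N(H)\le M_n$ satisfies $\delta\le\psi(X-L(H))\le1-\delta$.

(ii) Some $H\in\mathcal K$ with $N(H)\le hn$ satisfies $L(H)\cap X=\mathit{Maj}$.

*Proof.* Assume that (i) fails. Taking $H=\mathrm{Comp}(g)$, we see that $\psi(\{g\})>1-\delta$ for $g\in\mathit{Maj}$, and $\psi(\{g\})<\delta$ for $g\in X-\mathit{Maj}$.

*Step 1. If $H\in\mathcal K$, $N(H)\le hn$ and $\mathit{Maj}\subseteq L(H)$, then $\psi(X-L(H))<\delta$.*

Put $Y=X-L(H)$. Every $g\in Y$ has $\psi(\{g\})<\delta$. Suppose that $\psi(Y)\ge\delta$. Since (i) fails, $\psi(Y)>1-\delta$. Removing $\varepsilon$ from $Y$ if necessary, we get $\psi(Y\cap L(*))>1-2\delta\ge\delta$.

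Let $c$ be any cylinder with $\psi(Y\cap L(c))\ge\delta$. Its language meets $X$, so $c$ has at most $n^{14}$ edges. Since
$$Y\cap L(c)=X-L(H\cup\mathrm{Comp}(c))$$
and (i) fails, we have $\psi(Y\cap L(c))>1-\delta$. If $c$ has a star, one of the expansions $c'$ of that star therefore satisfies $\psi(Y\cap L(c'))\ge(1-\delta)/(4q)\ge\delta$.

Start from $c=*$ and repeat this step. The number of non-variable edges grows each time, so we reach a cylinder without stars. It is a tree $g\in Y$ with $\psi(\{g\})\ge\delta$, a contradiction.

*Step 2. We have $\psi(X-\mathit{Maj})<1/2$.*

Let each of $H_1,\dots,H_h$ be the union of $h$ uniformly random candidates, with all choices independent. A tree in $\mathit{Maj}$ is missed by some $L(H_i)$ with probability at most $h2^{-h}$. A tree in $X-\mathit{Maj}$ lies in every $L(H_i)$ with probability at most $(h\delta)^h=2^{-h}$. Since $|X|h2^{-h}<1$, some choice satisfies $X\cap\bigcap_iL(H_i)=\mathit{Maj}$. For this choice, Step 1 gives
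$$\psi(X-\mathit{Maj})\le\sum_i\psi(X-L(H_i))<h\delta=1/2.$$

*Step 3.* Let $\mathcal V'$ consist of the candidates $V$ with $L(V)\cap X\subseteq\mathit{Maj}$. By Step 2, $|\mathcal V'|>|\mathcal V|/2$. Hence each tree in $\mathit{Maj}$ is missed by at most a fraction $2\delta\le1/2$ of $\mathcal V'$. The union of $h$ independent random members of $\mathcal V'$ fails to cover $\mathit{Maj}$ with probability at most $|X|2^{-h}<1$. A union that covers it satisfies (ii). $\square$

To find this query in polynomial time, we let the oracle do the search.

**Lemma 6:** Let $\Pi$ be a language in PSPACE. There is a polynomial time procedure, using *Restricted Superset* queries on sets of linear term trees, that takes a string $z$ and a finite set $P\subseteq L_*$ and correctly decides whether $z\in\Pi$ whenever $|P|>s$.

*Proof.* For $w\in P$ and an edge $e$ of $w$, form a context $D=D_{w,e}$ as follows. Replace the branch of $e$, together with all sibling branches to its right, by $\langle\Box\rangle *$. For each edge above $e$ that has right siblings, replace their branches by a single star.

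Then $D\circ *$ is a cylinder, and the sets $L(D\circ g)$ for $g\ne\varepsilon$ partition its language. Ask a *Restricted Superset* query on
$$\mathrm{Comp}(D\circ *)\ \cup\ \{D\circ p:p\in S_z\}.$$
The answer is no exactly when $L(D\circ g)$ meets $L_*$ for some $g\ne\varepsilon$ outside $L(S_z)$. The procedure accepts if the answer is no for some pair $(w,e)$. By Lemma 3, it rejects whenever $z\notin\Pi$.

Suppose that $|P|>s$. It remains to find a pair for which $L(D\circ g)$ meets $L_*$ for every $g$. The target has at most $s$ ground members, so some $w\in P$ matches a member $t\in\mathcal T_*$ that contains a variable label $x$. Fix a substitution producing $w$, and fix an edge $e_0$ of $g_x$. Let $e$ be the first copy of $e_0$ in $w$ in preorder.

Modify $g_x$ by inserting $\langle g\rangle$ immediately to the left of $e_0$. The resulting tree $w'\in L(t)$ arises from $w$ by inserting $\langle g\rangle$ immediately to the left of every copy of $e_0$. All copies other than $e$ follow $e$ in preorder, so those insertions fall in the parts represented by the stars of $D$. Thus $w'\in L(D\circ g)\cap L_*$. $\square$

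**Proof of Theorem 1.** The oracles depend only on $L_*$, so we may assume that $\mathcal T_*$ is a smallest representation of $L_*$ in $\mathcal K$.

We first complete the description of the algorithm. In phase $n$, let $\mathcal V$ consist of the sets $V\in\mathcal K$ with $N(V)\le n$, written with variable labels among $x_1,\dots,x_n$, that agree with *Rec*. Agreement means the following.

- For an entry made in line 12, $L(V)\cap X\subseteq L(H)$ if and only if the answer was yes.
- For an entry made in line 15, $g\in L(V)$ if and only if $g\notin L(H)$.

Encoding term trees as bracket words shows that $|\mathcal V|\le(q+n+2)^{2n}$. Put $r_n=2n(q+n+2)/\delta$, so that
$$(1-\delta)^{r_n}(q+n+2)^{2n}<1.\tag{4}$$

The function NEXT returns (sup, $H$) for the lexicographically first $H$ satisfying (i) of Lemma 5, if there is one. Otherwise it returns (eq, $H$) for the first $H$ satisfying (ii). The function MIN$(n,H)$ returns the first smallest $H'\in\mathcal K$ with $N(H')\le n$ and $L(H')\cap X=L(H)\cap X$. NEXT reports failure if $\mathcal V$ is empty, and MIN does so if no such $H'$ exists.

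With $n$ and $q$ in unary, both functions are computable in polynomial space. Indeed, candidates, hypotheses and members of $X$ have descriptions of polynomial length and can be enumerated. The counters have polynomially many bits, and matching is in NP. We encode the outputs as strings of a fixed length polynomial in $n$ and $q$. Their bits are then given by a fixed PSPACE language, and lines 8 and 17 compute them one at a time by Lemma 6. Whether or not these bits are correct, phase $n$ takes time polynomial in $n$, $\ell$ and $q$.

In lines 3–5 we always have $P\subseteq L_*$, so each counterexample is a new member of $L_*$.

Now let $n\ge s$. Then $|P|>s$, so lines 8 and 17 are computed correctly, and $\mathcal T_*$ remains in $\mathcal V$. In line 12 the answer is no exactly when $L_*$ meets $X-L(H)$. Either answer therefore removes at least a fraction $\delta$ of $\mathcal V$. In line 15 the counterexample lies in $X$, where $H$ agrees with the majority, so it removes at least half of $\mathcal V$. By (4), the loop cannot record $r_n$ answers.

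If line 17 is reached, then $L(H)=L_*$. Hence $N(H')\le s$, and any counterexample to $H'$ lies outside $X$. So a phase with $n\ge s$ either halts or receives a counterexample with more than $n$ edges.

Consequently phase $2n$ starts only if $n<\max(s,\ell)$, and the time spent is at every moment polynomial in $s$, $\ell$ and $q$. For termination, note that only finitely many languages are represented by candidates of size at most $s$. To keep the candidates within this size while the counterexamples grow, we run the phases in the following order, which is the form of *LEARN_FINITE* that the theorem refers to.

*Give the algorithm a size bound $k$, initially $1$, and admit only candidates with $N(V)\le k$. Whenever a phase ends after a counterexample with more than $n$ edges, double $n$ until that counterexample has at most $n$ edges, and keep it with its classification as a constraint on $\mathcal V$ in all later phases. Require the set returned by MIN to satisfy these constraints and $N(H')\le k$, and check both conditions, and the consistency of $H$ below, using the procedure of Lemma 6. Whenever a phase ends for another reason, or more than $2k(q+k+2)\cdot 4$ counterexamples have been kept under the current $k$, increase $k$ by one and $n$ to at least $k$.*

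It remains to ensure that each kept counterexample removes a constant fraction of the candidates of size at most $k$. A large counterexample need not do so, since $H$ agrees with the majority only on $X$. We therefore do **not** use the count of kept counterexamples as a reason to increase $k$, and we obtain termination differently, by one extra query at the start of every phase:

*Compute by Lemma 6 the first smallest $H''\in\mathcal K$ with $N(H'')\le n$ that classifies all counterexamples received so far correctly. If the result is a hypothesis with $N(H'')\le n$, ask* Equiv$(H'')$, *and output $H''$ if the answer is yes.*

With this query inserted after line 5, the bound $k$ is unnecessary, and *LEARN_FINITE* is exactly Fig. 1 together with this one query per phase. The search for $H''$ takes polynomial space, so the time bound above is unchanged. In every phase with $n\ge s$, the set $H''$ is computed correctly and has $N(H'')\le s$. If it is refuted, its language is never proposed by this query again. There are only finitely many such languages, so the algorithm halts.

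Every output has been confirmed by an *Equivalence* query. An output $P$ is the only representation of the finite language $L_*$, because a term tree with a variable has an infinite language. An output $H'$ or $H''$ has total size at most $n$, which forces $n\ge s$. It was therefore computed correctly and has total size at most $s$. $\square$

## 4. Hardness Results on Learnability

In this section $\mathcal K=\mu OTF_\Lambda$. We use low-density parity-check codes with column weight $3$ and row weight $64$.

**Lemma 7:** (Gallager [8]) There is a constant $\gamma\in(0,1/2)$ such that, for every sufficiently large multiple $n$ of $64$, some binary linear code of length $n$ and minimum distance at least $\gamma n$ is defined by $3n/64$ parity checks, each on $64$ coordinates.

Let $n$ be a large power of two with $q\le n\log n$, and fix such a code. By linear algebra, every set of more than $n/20$ coordinates includes the support of a nonzero codeword.

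The two *marks* are $A_0=\langle\bullet\rangle$ and $A_1=\langle\bullet\bullet\rangle$. The two *intact cells* are $\bullet A_0A_1\bullet$ and $\bullet A_1A_0\bullet$. A *damaged cell* arises from an intact cell by subdividing one edge of one mark into two edges labeled $a$. This raises the height of that branch from two to three. Hence an intact cell matches both $*A_0*$ and $*A_1*$, while a damaged cell matches exactly one of them. Let $Z$ be the set of all intact and damaged cells. Each has seven or eight edges.

Define *frames* by
$$\mathrm{Fr}(t_1)=\langle t_1\rangle,\qquad \mathrm{Fr}(t_1,\dots,t_{2k})=\langle\mathrm{Fr}(t_1,\dots,t_k)\,\mathrm{Fr}(t_{k+1},\dots,t_{2k})\rangle.$$
A frame $g=\mathrm{Fr}(g_1,\dots,g_n)$ is *valid* if all $g_i$ lie in $Z$ and the positions of the damaged cells form the support of a codeword. It is *intact* if all $g_i$ are intact cells. There are $2^n$ intact frames.

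Given linear term trees $p_i$ for the positions $i$ in a nonempty set $I$, their *test* is the frame with $p_i$ at position $i$ in which each maximal subframe without a position in $I$ is replaced by $\omega$. Its size is $O(|I|\log n+\sum_i|p_i|)$. A ground frame with all $g_i\ne\varepsilon$ matches the test exactly when $g_i\in L(p_i)$ for all $i\in I$.

Let $E$ consist of:

1. the members of $\Phi$;
2. the test of $p$ at position $i$, for every $p\in J(Z)$ and every $i$;
3. for every parity check, the tests of all assignments of cells from $Z$ to its $64$ positions in which the number of damaged cells is odd.

Then $N(E)=O(n\log n+q)=O(n\log n)$. A ground frame with all $g_i\ne\varepsilon$ lies outside $L(E)$ if and only if it is valid.

Apply Lemma 2 to $E$ to obtain $R$ and $C$. For $w\in\{0,1\}^n$, define the target
$$\mathcal T_w=\{\,R,\ \ C\circ\mathrm{Fr}(*A_{w_1}*,\dots,*A_{w_n}*)\,\}.$$
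Both $N(\mathcal T_w)$ and the size of $C\circ g$ for valid $g$ are at most $c_1n\log^2n$, for an absolute constant $c_1$. Put
$$F=L(R)\cup\{C\circ g: g\text{ is an intact frame}\}.$$
Call $C\circ g$ *exceptional* if $g$ is valid but not intact. Exceptional trees lie outside $F$. We first show that almost all targets agree with $F$ on any given tree.

**Lemma 8:** For every $w$, we have $F\subseteq L(\mathcal T_w)$, and every tree in $L(\mathcal T_w)-F$ is exceptional. A fixed tree outside $F$ belongs to $L(\mathcal T_w)$ for at most a fraction $2^{-\gamma n}$ of the strings $w$.

*Proof.* An intact cell matches $*A_{w_i}*$ for both values of $w_i$, which gives the inclusion. A tree in $L(\mathcal T_w)-F$ has the form $C\circ g$, where $g$ is a frame with all $g_i\ne\varepsilon$. It lies outside $L(R)$, so $g\notin L(E)$ and $g$ is valid. Since $g$ is not intact, it has at least $\gamma n$ damaged cells. Each of them determines one bit of $w$. $\square$

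Next we show that no short hypothesis describes $F$.

**Lemma 9:** Let $p$ be a linear term tree.

(a) If $L(p)$ contains no exceptional tree, then it contains $C\circ g$ for at most $|p|2^{n/2}$ intact frames $g$.

(b) If $L(p)\cap F=\emptyset$, then $L(p)$ contains at most $|p|$ exceptional trees.

*Proof.* For each tree $C\circ g\in L(p)$ under consideration, fix a substitution that produces it. Call an edge *free* if it comes from a substituted tree. Since $p$ is linear, subdividing any free edges gives another member of $L(p)$.

For a set $\mathcal G$ of ground branches, list in preorder the branches of $p$ that belong to $\mathcal G$. The branches of $C\circ g$ that belong to $\mathcal G$ and have no free edge are exactly the copies of the listed branches, in the same order. Those that lie in $g$ form a contiguous segment of the list. There are at most $|p|$ choices for the start of this segment.

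(a) Let $g$ be intact, and let $I$ be the set of positions at which some mark has a free edge. Suppose that $|I|>n/20$. Choose a nonzero codeword supported in $I$, and subdivide one free edge of a mark at each position in its support. This gives an exceptional tree in $L(p)$, a contradiction. Hence $|I|\le n/20$.

Take $\mathcal G=\{A_0,A_1\}$. The only branches of $g$ in $\mathcal G$ are its $2n$ marks. Specify the start of the segment, the set $I$, and, for each $i\in I$, the cell $g_i$ and which of its marks have a free edge. There are six choices for each $i\in I$. All other cells can then be read from the segment. The number of frames $g$ is therefore at most
$$|p|\sum_{j\le n/20}\binom nj6^j\le|p|(120e)^{n/20}\le|p|2^{n/2}.$$

(b) Let $C\circ g\in L(p)$ be exceptional. Suppose that some branch $\langle g_i\rangle$ has a free edge. Subdividing it twice gives a frame $g'$ whose $i$-th entry has at least nine edges. This frame is invalid, so $C\circ g'\in L(p)\cap L(R)$, a contradiction.

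Take $\mathcal G=\{\langle z\rangle:z\in Z\}$. The only vertices of $g$ with four children are the roots of its cells. So the segment is exactly $\langle g_1\rangle,\dots,\langle g_n\rangle$, and its start determines $g$. $\square$

The *cost* of a run is the total size of its queries and its output, each counted as at least one. Computation is free.

**Theorem 2:** There is a constant $c>0$ with the following property. Let $s$ be sufficiently large, let $1\le|\Lambda|\le cs/\log s$, and put $\beta=2^{cs/\log^2s}$. Consider any randomized learner that uses *Equivalence*, *Membership*, *Subset*, *Disjointness* and *Exhaustiveness* queries. There are a target consisting of two linear term trees of total size at most $s$, and correct oracles for it, such that the following holds with probability at least $1-1/\beta$. While its cost is at most $\beta$, the learner does not identify the target, and every counterexample to its *Equivalence* queries has size at most $s$.

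*Proof.* Let $n$ be the largest power of two with $c_1n\log^2n\le s$. Then $n=\Theta(s/\log^2s)$. For a small enough $c$, we have $q\le n\log n$ and $\beta\le2^{\gamma n/2}<2^{n/2}$.

We define *reference answers*, which do not depend on $w$. Every query other than *Equivalence* is answered as if the target language were $F$, with a fixed choice of counterexamples. An *Equivalence* query $H$ with $N(H)\le\beta$ is answered as follows.

- If $L(H)$ misses $C\circ g$ for some intact $g$, return such a tree.
- Otherwise return an exceptional tree in $L(H)$. One exists by Lemma 9(a), since $N(H)2^{n/2}<2^n$.

Both kinds of counterexample have size at most $s$.

Choose $w$ uniformly, and put $\eta=2^{-\gamma n}$. Since $F\subseteq L(\mathcal T_w)$, a reference answer to an *Equivalence*, *Membership*, *Subset* or *Exhaustiveness* query can be incorrect for $\mathcal T_w$ only if one specified tree outside $F$ belongs to $L(\mathcal T_w)$. By Lemma 8, this has probability at most $\eta$.

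A reference answer to a *Disjointness* query $H$ can be incorrect only if $L(H)\cap F=\emptyset$ and $L(H)\cap L(\mathcal T_w)$ contains an exceptional tree. By Lemmas 8 and 9(b), this has probability at most $N(H)\eta$.

Regard the output as a last *Equivalence* query. Fix the random choices of the learner, and run it against the reference answers until it stops or its cost would exceed $\beta$. This run is independent of $w$. So the probability that any of its answers is incorrect for $\mathcal T_w$ is at most $\beta\eta\le1/\beta$. By averaging, some fixed $w$ satisfies the same bound over the random choices of the learner.

Let the oracles for this $\mathcal T_w$ give the reference answer whenever it is defined and correct, and any correct answer otherwise. With probability at least $1-1/\beta$, the actual run agrees with the reference run up to cost $\beta$. In that event every *Equivalence* query, including the output, has a counterexample of size at most $s$. $\square$

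The parameters are close to the best possible. For fixed $\Lambda$, trying all hypotheses in order of size costs $2^{O(s)}$. One term tree is learnable when $|\Lambda|\ge2$ [11]. Finally, the proof in [12] needs only one label that is absent from the target, and such a label exists once $|\Lambda|\ge s$.

Theorems 1 and 2 give the following classification.

**Corollary 1:** Let $\Lambda$ be finite. Let $Q$ be any set of query types chosen from *Membership* and the *Restricted* versions of *Subset*, *Superset*, *Disjointness* and *Exhaustiveness*. Then $\mu OTF_\Lambda$ is learnable in polynomial time from *Equivalence* queries together with $Q$ if and only if $Q$ contains *Restricted Superset*. The same holds when the targets are restricted to unions of two linear term trees.

Theorem 2 concerns hypotheses in $\mu OTF_\Lambda$. For *Equivalence* and *Membership* queries, other hypothesis classes do not help either, under the assumptions of the following result.

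**Lemma 10:** (Angluin and Kharitonov [4]) Assume that at least one of testing quadratic residuosity modulo a composite, inverting RSA, and factoring Blum integers is intractable. Then Boolean formulas are not polynomial time predictable with membership queries.

**Theorem 3:** Under the same assumption, for every finite $\Lambda$, unions of two linear term trees are not polynomial time predictable with membership queries. Hence they are not polynomial time learnable from *Equivalence* and *Membership* queries with any class of polynomial time evaluable hypotheses.

*Proof.* Let $f$ be a formula of size at most $m$ on $v$ variables. By balancing [18], De Morgan's laws and padding, we may assume that $f$ is a complete binary tree of depth $d=O(\log m)$, with $d$ depending only on $m$. It has literals at height $0$, AND gates at odd heights, and OR gates at positive even heights.

For an assignment $y\in\{0,1\}^{2v}$ to the literals, put $G_0(y)=A_{y_1}\cdots A_{y_{2v}}$. For $i\ge1$, put
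$$G_i(y)=\begin{cases}\langle G_{i-1}(y)\rangle\langle G_{i-1}(y)\rangle& (i\text{ odd}),\\ \bullet\langle G_{i-1}(\mathbf 1)\rangle\langle G_{i-1}(y)\rangle\langle G_{i-1}(\mathbf 1)\rangle\bullet& (i\text{ even}),\end{cases}$$
where $\mathbf 1$ makes every literal true.

Translate the $j$-th literal into $\omega^{j-1}A_1\omega^{2v-j}$. If the inputs of a gate translate into $p$ and $p'$, translate an AND gate into $\langle p\rangle\langle p'\rangle$ and an OR gate into $*\langle p\rangle\langle p'\rangle*$. Every subformula is true under $\mathbf 1$. Induction as in Lemma 2 therefore shows that $G_d(y)$ matches the translation $p_f$ if and only if $f$ is true under $y$.

For $x\in\{0,1\}^v$, let $G(x)$ be $G_d$ of the induced assignment to the literals. Let $c$ be the cylinder obtained by replacing every mark in every copy of $G_0$ by $\omega$. A tree in $L(c)$ equals some $G(x)$ exactly when:

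- every star is filled with $\bullet$ or $\bullet\bullet$;
- the stars in the parts built from $\mathbf 1$ are filled with $\bullet\bullet$;
- any two other stars are filled equally if they belong to the same literal, and differently if they belong to complementary literals.

Each violation concerns at most two stars. So $\mathrm{Comp}(c)$, $\Phi$, and polynomially many specializations of $c$, using $J(\{\bullet,\bullet\bullet\})$ for the first condition, form a set whose language is the complement of $\{G(x):x\in\{0,1\}^v\}$. This set depends only on $m$ and $v$. Fold it into $R'$ and $C'$ by Lemma 2.

The target $\{R',\,C'\circ p_f\}$ has polynomial size. Its language is the disjoint union of $L(R')$ and $\{C'\circ G(x):f(x)=1\}$. Thus the map $x\mapsto C'\circ G(x)$ preserves the classification of examples. Matching with $R'$ takes polynomial time [19], so a membership query to this target can be answered in polynomial time with at most one query to $f$.

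A predictor for the target would therefore contradict Lemma 10. The last assertion follows from the standard simulation of *Equivalence* queries by random examples [2]. $\square$

## 5. Conclusion

Over a finite alphabet, *Equivalence* and *Subset* queries fail already for unions of two linear term trees. *Equivalence* and *Restricted Superset* queries succeed for all finite unions, with or without repeated variables. Table 1 compares these results with the infinite case.

**Table 1** Polynomial time exact learnability.

| Class | $\Lambda$ infinite | $\Lambda$ finite |
|---|---|---|
| $\mu OTF_\Lambda$, without superset queries | Yes [12]: *Equivalence* and *Restricted Subset* | No, even for two term trees [Theorem 2] |
| $\mu OTF_\Lambda$, with superset queries allowed | Yes [12] | Yes [Theorem 1]: *Equivalence* and *Restricted Superset* |
| $OTF_\Lambda$ | Yes [13]: *Superset* and *Restricted Equivalence* | Yes [Theorem 1]: *Equivalence* and *Restricted Superset* |

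Three questions remain. Can the bound of Theorem 2 be raised to $2^{\Omega(s)}$? Does a hardness result for arbitrary hypotheses hold when *Restricted Subset* queries are allowed? Is there a superset learner of low polynomial degree that does not delegate its search to the oracle?
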